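# How Far in Advance? Equilibria and Critical Horizons in Queues with Rolling Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the advance reservation (AR) game of Simhon and Starobinski, customers of a preemptive-resume $M/D/1$ queue may pay to book the server, and all booking ends before service begins. We let booking and service overlap, and ask how long the customers' lead times must be for the two-period predictions to hold. Lead times have a continuous distribution of scale $H$, supported on an interval that starts at zero. We show that equilibria are still threshold strategies, but that bounded lead times allow multiple equilibria at every utilization $\rho$. The maximum revenue decreases with $H$, from $8-4\rho$ times its two-period value down to that value. Next, we let $\rho\to1$, assuming a bounded lead-time density that is continuous and positive at zero. The two-period revenue formula is then asymptotically correct if and only if $H(1-\rho)^3\to\infty$. When $H(1-\rho)^3\to h\in(0,\infty)$, we compute the limiting revenue from the critical Erdős–Rényi random graph. There is a single constant $h^*$ such that, at the revenue-maximizing equilibrium, everybody reserves if $h<h^*$ and only some reserve if $h>h^*$. Finally, action-learning converges for every fee exactly when $H$ is at most a second critical horizon, which is asymptotic to $(1-\rho)^{-4}$.

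## 1 Introduction

Clinics, repair shops and computing facilities take bookings while they serve. A customer who books today for tomorrow is ahead of one who books tomorrow for next week, although the second customer plans further in advance. The value of a reservation therefore depends on how the customers' lead times compare with the delays in the queue.

Simhon and Starobinski (2018) analyze strategic reservations in an $M/D/1$ queue in which a reservation period is followed by a separate service period. We call this the *two-period model*. In it, the distribution of request times plays no role. The equilibrium is unique for every reservation cost exactly when $\rho\le1/2$, and the largest revenue from reservation fees is

$$R^*=\frac{\rho^2}{8(1-\rho)^2}.$$

The separation of the periods is a simplification, and one may expect it to be harmless when lead times are long. We ask how long they must be. Natural guesses are the mean waiting time, of order $(1-\rho)^{-1}$ service times, and the relaxation time, of order $(1-\rho)^{-2}$. Both are too short.

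We first solve the game on a rolling horizon. Lead times have a continuous distribution supported on an interval starting at zero, and we call their scale $H$ the *horizon*. All equilibria are threshold strategies, and at small positive costs there is one in which everybody reserves. If lead times are bounded, then at every utilization some costs lead to at least three equilibria. For exponential lead times with sufficiently large mean $H$, the uniqueness threshold $1/2$ becomes exactly $1-1/(2H(1-e^{-1/H}))$.

Our main result concerns the maximum revenue $R_H^*$. Suppose that the lead-time density is bounded and is continuous at zero, with value $1/H$ there. If $\rho\to1$ and $H(1-\rho)^3\to h$, then

$$R_H^*/R^*\to\Phi(h).$$

The function $\Phi$ is explicit, decreases strictly from $4$ to $1$, and does not depend on the shape of the distribution. It arises because the customers who overtake the marginal reserving customer behave like a union of components of a critical random graph. We also prove that the revenue-maximizing equilibrium changes type at a single value $h^*\in(0,\infty)$. For a sense of scale, with $\rho=0.9$ and fifteen-minute services, $(1-\rho)^{-3}$ service times amount to 250 hours of operation.

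We then turn to learning. In the two-period model, customers who learn from past actions stop reserving if that is an equilibrium, and cycle otherwise. On a rolling horizon, cycling is possible exactly when $H$ exceeds a critical value. Under the same density assumption, this value is asymptotic to $(1-\rho)^{-4}$.

Section 2 discusses earlier work and Section 3 defines the game. Sections 4, 5 and 6 treat equilibria, revenue and learning, and Section 7 concludes.

## 2 Related Work

The closest work is Simhon and Starobinski (2018), from which we take the booking rule, the method of the threshold customer, the price of conservatism and action-learning. Chamberlain, Simhon and Starobinski (2021) extend that game to general service times and other preemption rules. Under a hybrid rule they find equilibria in which all customers reserve. Buying priority on arrival is analyzed by Hassin and Haviv (2003, Chapter 4) and Chamberlain and Starobinski (2021). The two-period game and the preemptive priority-purchase game are the limits $H\to\infty$ and $H\to0$ of our game. To our knowledge, the game between these limits has not been analyzed.

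Rolling reservations without strategic customers are studied by Maillardet and Taylor (2016), among others. Serving customers in order of arrival time minus an individual offset goes back to Jackson (1961). Doytchinov, Lehoczky and Shreve (2001) study such deadline rules in heavy traffic, with offsets comparable to the waiting time. Our critical offsets are much larger.

The link between first-passage problems, epidemics and random graphs is classical; see Sellke (1983), Barbour and Mollison (1990) and Martin-Löf (1998). Bet, van der Hofstad and van Leeuwaarden (2019) obtain the corresponding critical scaling for a transient queue with a finite pool of customers. Our queue is stationary, and the finite pool consists of the bookings outstanding when a given customer books. We use the limit theorem of Aldous (1997) and two formulas of Janson and Spencer (2007), all stated in Section 5.1.

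## 3 Game Description

A single server has service time $1$. Customers arrive as a Poisson process of rate $\rho\in(0,1)$ on the whole real line. Each customer has an independent *lead time* $L$, and a customer who arrives at time $s$ learns of this need at the *request time* $s-L$. We take $P(L\le t)=F(t/H)$, where $H>0$ is the horizon. The following assumption holds throughout.

**Assumption 1.** The distribution function $F$ is continuous, $F(0)=0$, and $F$ is strictly increasing on $[0,b)$, where $b=\sup\{t:F(t)<1\}\le\infty$.

The next assumption is used only where stated.

**Assumption 2.** $F$ has a bounded density $f$ that is right-continuous at $0$, and $f(0)=1$.

Any other positive value of $f(0)$ can be absorbed into $H$. Exponential lead times with mean $H$ and uniform lead times on $[0,H]$ satisfy both assumptions.

At the request time, a customer chooses between reserving ($AR$), at cost $C>0$, and not reserving ($AR'$). The choice is made without seeing the queue or the bookings. A customer who reserves receives the earliest unit of unbooked time after her arrival time, possibly in several pieces. The others are served in order of arrival during unbooked time, and interrupted service is resumed. Each customer minimizes her expected waiting time plus her reservation cost.

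The system is thus a work-conserving preemptive-resume priority queue. Reserving customers are ranked by request time, and all others come after them. We consider its stationary version, which is well defined because busy periods are finite.

The *potential priority* of a customer is $p=F(L/H)$, which is uniform on $[0,1]$. A strategy is a measurable function $\sigma(p)$ giving the probability of reserving. It is an equilibrium if it is a best response to itself for almost every $p$. Strategies that agree almost everywhere are identified.

## 4 Equilibrium Analysis

**Definition 1.** The *threshold strategy* $\tau\in[0,1]$ reserves exactly when $p>\tau$. An equilibrium of this form is called *all-make-AR* if $\tau=0$, *some-make-AR* if $0<\tau<1$, and *none-make-AR* if $\tau=1$.

Let $G(\sigma,p)$ be the expected time that a customer of potential priority $p$ saves by reserving when the others follow $\sigma$.

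**Lemma 1.** *The function $G(\sigma,\cdot)$ is continuous and nondecreasing on $[0,1)$. If $p<p'$ and $\int_p^{p'}\sigma>0$, then $G(\sigma,p)<G(\sigma,p')$. Every equilibrium is a threshold strategy.*

*Proof.* Tag a customer who arrives at time $0$ with lead time $\ell=HF^{-1}(p)$. Her sojourn time under $AR'$ does not depend on $p$. Under $AR$, a customer who arrives at time $v\in\mathbb R$ outranks her exactly when he reserves and has lead time above $\ell+v$. This set of customers shrinks as $p$ grows, which gives monotonicity.

Almost surely, a sufficiently small change in $\ell$ alters none of the finitely many comparisons in her busy period. Her sojourn time is bounded by the remaining length of that busy period, which is integrable. This gives continuity.

The customers who outrank $p$ but not $p'$ arrive with an intensity that is continuous in $v$ and equals $\rho\int_p^{p'}\sigma$ at $v=0$. If this is positive, then with positive probability one of them arrives in $(0,1)$ and strictly delays her.

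In equilibrium, $\sigma=1$ where $G>C$ and $\sigma=0$ where $G<C$. The set $\{G=C\}$ is an interval, and the strict inequality forces $\sigma=0$ almost everywhere on it. ∎

We next describe the delay of a customer at the threshold. For $x\in[0,1)$, let $V_x$ be the stationary workload of the $M/D/1$ queue with load $x$. By the Pollaczek–Khinchine formula, with probability $(1-x)x^j$ it is a sum of $j$ independent uniform variables on $[0,1]$. For a measurable function $a:[0,\infty)\to[0,x]$, let $A$ be an independent Poisson counting process with intensity $a$. Define

$$T(x,a)=\inf\{t:V_x+1+A(t)\le t\},\qquad S(x,a)=E\,T(x,a).$$

We write $B_x$ for $T(x,a)$ when $a\equiv x$. Given $V_x$, this busy period has mean $(V_x+1)/(1-x)$ and variance $(V_x+1)x/(1-x)^3$. Since $EV_x=\frac{x}{2(1-x)}$ and $EV_x^2=2(EV_x)^2+\frac{x}{3(1-x)}$, we get

$$EB_x=\frac{1-x/2}{(1-x)^2},\qquad EB_x^2=\frac{1+x(1-x)/3}{(1-x)^4}.\tag{1}$$

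**Lemma 2.** *Let $a,a'$ take values in $[0,x]$.*

1. *$E\exp\big((1-x)^2B_x/4\big)\le4$.*
2. *If $a\le a'$, then $T(x,a)\le T(x,a')$ under a suitable coupling, and $S(x,a')-S(x,a)\ge\int_0^1(a'-a)$.*
3. *$|S(x,a)-S(x,a')|\le\frac1{1-x}\int_0^\infty|a(v)-a'(v)|\,P(B_x>v)\,dv$.*
4. *$EB_x-S(x,a)=\frac1{1-x}\int_0^\infty(x-a(v))\,P(T(x,a)>v)\,dv$.*

*Proof.* Put $\gamma=(1-x)/2$ and $\theta=\gamma-x(e^\gamma-1)$. Since $e^\gamma-1\le\gamma+\gamma^2$, we have $\theta\ge\gamma^2$. For $a\equiv x$, the process $\exp(\gamma(A(t)-t)+\theta t)$ is a martingale. Optional stopping and Fatou's lemma give

$$Ee^{\theta B_x}\le Ee^{\gamma(V_x+1)}=e^\gamma(1-x)\gamma/\theta\le2e^{1/2},$$

which proves part 1.

For $a\le a'$, obtain the second arrival process by adding independent points of intensity $a'-a$. At time $T=T(x,a)$, the work left in the second system is the number $N'$ of added points so far, and $EN'=\int(a'-a)P(T>v)\,dv$. The further time needed to empty that system has conditional mean between $N'$ and $N'/(1-x)$. As $1\le T\le B_x$, this proves part 2, and also part 3 for ordered intensities. In general, compare both intensities with $\min(a,a')$.

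Finally, $T=V_x+1+A(T)$, so

$$S(x,a)=EV_x+1+\int_0^\infty a(v)P(T>v)\,dv.\tag{2}$$

Subtracting $xS(x,a)$ from both sides gives part 4. ∎

Suppose that the others use a threshold $\tau<1$, and write $x=\rho(1-\tau)$ for the rate of reservations. A reserving customer with $p=\tau$ is outranked by all reserving customers who arrived before her. At time $v$ after her arrival, those who outrank her arrive with intensity

$$a_\tau(v)=\rho\big(1-F(F^{-1}(\tau)+v/H)\big)\le x.$$

Her expected sojourn time is therefore $S(x,a_\tau)$. If she does not reserve, she waits for the whole workload $V_\rho$ and is overtaken at rate $x$. Her expected sojourn time is then $K/(1-x)$, where

$$K=EV_\rho+1=\frac12+\frac1{2(1-\rho)}.$$

The cost that makes her indifferent is

$$C_H(\tau)=\frac K{1-x}-S(x,a_\tau).\tag{3}$$

If nobody else reserves, a reservation saves $C_H(1):=\underline C=\frac{\rho}{2(1-\rho)}$. Replacing $a_\tau$ in (3) by the constants $x$ and $0$ gives, respectively,

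$$C_\infty(\tau)=\frac{\rho\tau}{2(1-\rho)(1-x)^2},\qquad C_0(\tau)=\frac{\underline C+x/2}{1-x}.$$

The first of these is the cost function of the two-period model.

**Theorem 1.** *The function $C_H$ is continuous on $[0,1]$, and the equilibria are as follows.*

- *All-make-AR is an equilibrium if and only if $C\le C_H(0)$.*
- *A threshold $\tau\in(0,1)$ is an equilibrium if and only if $C=C_H(\tau)$.*
- *None-make-AR is an equilibrium if and only if $C\ge\underline C$.*

*For each $\tau<1$, $C_H(\tau)$ is continuous and strictly decreasing in $H$. It tends to $C_0(\tau)$ as $H\to0$ and to $C_\infty(\tau)$ as $H\to\infty$, uniformly in $\tau$. In particular, an equilibrium always exists, and $C_H(0)>0$.*

*Proof.* Continuity at $\tau<1$ follows from the busy-period argument of Lemma 1. At $\tau=1$ it follows from $1\le S(x,a_\tau)\le EB_x\to1$.

By Lemma 1, only threshold strategies need to be considered. Under a threshold $\tau<1$, the saving is continuous and nondecreasing in $p$ and equals $C_H(\tau)$ at $p=\tau$. Under $\tau=1$, it equals $\underline C$ for every $p$. This gives the three conditions, and existence follows from the intermediate value theorem.

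The intensity $a_\tau(v)$ is continuous and nondecreasing in $H$, and the values at two distinct horizons differ for all small $v>0$. For $v>0$, its limits as $H\to0$ and $H\to\infty$ are $0$ and $x$. Parts 2 and 3 of Lemma 2 now give the statements about $H$, and uniformity follows from Dini's theorem. ∎

To study uniqueness, we need to differentiate limits with respect to the load. The next lemma permits this.

**Lemma 3.** *Let $g:[0,\infty)\to[0,1]$ be measurable and let $x_0\in[0,1)$. The function $x\mapsto S(x,xg)$ extends holomorphically to the disc $|\zeta-x_0|<(1-x_0)/100$, where its modulus is at most $20/(1-x_0)^2$.*

*Proof.* Decompose according to the $j$ uniform summands $u_i$ of $V_x$ and the $k$ arrival times $v_i$ before $T$. Then $T=1+\sum u_i+k$, and

$$S(x,xg)=\sum_{j,k\ge0}(1-x)x^{j+k}\int_{D_{jk}}T\,e^{-x\int_0^Tg}\prod_{i=1}^kg(v_i)\,du\,dv.$$

Here $D_{jk}$ is the bounded set where $u\in[0,1]^j$, $0<v_1<\dots<v_k$, and $v_i\le i+\sum_lu_l$ for all $i$. Each term is an entire function of $x$.

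Put $d=1-x_0$ and $\delta=1-|\zeta|\ge0.99d$. If $x_0\le1/2$, then $|\zeta|-\operatorname{Re}\zeta\le2|\zeta-x_0|\le d^2/25$. If $x_0>1/2$, the bound $d^2/25$ follows from $|\zeta|-\operatorname{Re}\zeta=(\operatorname{Im}\zeta)^2/(|\zeta|+\operatorname{Re}\zeta)$. In both cases $|\zeta|-\operatorname{Re}\zeta\le\delta^2/8$.

Compare the series at $\zeta$ with the series at $|\zeta|$. By Lemma 2, the sum of the moduli of its terms is at most

$$\frac{|1-\zeta|}{\delta}\,E\big[B_{|\zeta|}e^{\delta^2B_{|\zeta|}/8}\big]\le\frac{1.01}{0.99}\cdot\frac{8}{e\delta^2}\cdot4\le\frac{20}{d^2}.$$

The partial sums converge and are uniformly bounded on the disc, so their limit is holomorphic. ∎

Define

$$\kappa=\liminf_{\ell\uparrow bH}E\big[\min(L-\ell,1)\,\big|\,L>\ell\big].$$

Bounded lead times have $\kappa=0$, and exponential lead times have $\kappa=H(1-e^{-1/H})$.

**Theorem 2.**

1. *If $2\kappa(1-\rho)<1$, then every cost in some open interval leads to at least three equilibria. For bounded lead times, this holds for every $\rho$ and $H$.*
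2. *There is a constant $H_0$ with the following property. For exponential lead times with mean $H\ge H_0$, the equilibrium is unique for every cost if and only if*
$$\rho\le1-\frac1{2H(1-e^{-1/H})}.$$

*Proof.* Let $\tau\to1$, so that $x\to0$, and put $\ell=HF^{-1}(\tau)$. In (2), the integral over $v>1$ is at most $x(EB_x-1)=O(x^2)$. The integral over $[0,1]$ equals $xE[\min(L-\ell,1)\mid L>\ell]$. Hence

$$S(x,a_\tau)=1+x\Big(\tfrac12+E[\min(L-\ell,1)\mid L>\ell]\Big)+O(x^2).\tag{4}$$

The condition in part 1 says that $K>\frac12+\kappa$. Since $K-1=\underline C$, equations (3) and (4) give a $\tau_1\in(0,1)$ with $C_H(\tau_1)>\underline C$. Take any $C\in(\underline C,C_H(\tau_1))$. By Theorem 1, there is an equilibrium at $1$, another in $(\tau_1,1)$, and a third in $[0,\tau_1)$. The third can be taken to be $0$ if $C\le C_H(0)$, and otherwise it solves $C_H(\tau)=C$.

This also proves necessity in part 2. For sufficiency, note that $a_\tau(v)=xe^{-v/H}$, so $S(x,a_\tau)$ is a function $S_H(x)$ that does not depend on $\rho$. Put $\varphi_H(x)=(1-x)^2S_H'(x)$. Then

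$$\frac{dC_H}{dx}=\frac{K-\varphi_H(x)}{(1-x)^2},$$

and $\varphi_H(0)=\frac12+\kappa$ by (4).

As $H\to\infty$, $S_H(x)\to EB_x$ by Lemma 2. By Lemma 3 and Vitali's theorem, the first two derivatives converge uniformly on $[0,1/2]$. The limit of $\varphi_H$ is $\frac12+\frac1{1-x}$, whose derivative is at least $1$. Thus $\varphi_H$ is strictly increasing on $[0,1/2]$ for all $H$ beyond some $H_0$.

The condition in part 2 says that $K\le\varphi_H(0)$, and it implies $\rho<1/2$. Therefore $C_H$ is strictly decreasing in $x$, that is, strictly increasing in $\tau$. Uniqueness follows from Theorem 1. ∎

## 5 Revenue Maximization

Now let $C$ be a fee chosen by the provider. By Theorem 1, the largest revenue per unit time over all fees and equilibria is

$$R_H^*=\max_{0\le\tau\le1}\rho(1-\tau)C_H(\tau).$$

We begin with bounds that hold at every utilization.

**Theorem 3.** *The ratio $R_H^*/R^*$ is strictly decreasing in $H$. It tends to $8-4\rho$ as $H\to0$ and to $1$ as $H\to\infty$. Under Assumption 2,*

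$$\frac{R_H^*}{R^*}\le1+\frac{13\,\|f\|_\infty}{3H(1-\rho)^3}.$$

*Proof.* The maximum is attained at some $\tau<1$, so strict monotonicity follows from Theorem 1. The function $xC_\infty$ is largest at $x=\rho/(2-\rho)$, where it equals $R^*$. The function $xC_0$ is largest at $x=\rho$, where it equals $(8-4\rho)R^*$. Uniform convergence gives both limits.

Finally, $x-a_\tau(v)\le\rho\|f\|_\infty v/H$. By Lemma 2 and (1),

$$C_H(\tau)-C_\infty(\tau)\le\frac{\rho\|f\|_\infty EB_x^2}{2H(1-x)}\le\frac{13\rho\|f\|_\infty}{24H(1-\rho)^5}.\tag{5}$$

Multiply by $x\le\rho$ and divide by $R^*$. ∎

### 5.1 The Threshold Customer and the Critical Random Graph

We now show that the scale $(1-\rho)^{-3}$ in Theorem 3 is exact. We use three published facts, stated for $w\ge0$.

**(F1)** Suppose that $n\to\infty$ and $n^{1/3}(nq-1)\to-w$. Then the ordered component sizes of the random graph $G(n,q)$, divided by $n^{2/3}$, converge in distribution in $\ell^2$ to a random sequence $(\xi_i)$. See Aldous (1997, Corollary 2 and Proposition 4), and Janson and Warnke (2018, Remark 2.7) for a convergent parameter.

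**(F2)** The points $\xi_i$ have intensity

$$\Lambda_w(t)=\frac{\Psi(t^{3/2})}{\sqrt{2\pi}\,t^{5/2}}\exp\Big(-\frac{t^3}{24}-\frac{t(t+2w)^2}{8}\Big),\qquad t>0.$$

Here $\Psi$ is the moment generating function of the area under a normalized Brownian excursion, and $\Psi(s)\sim\frac12s^2e^{s^2/24}$ as $s\to\infty$ (Janson and Spencer 2007, Theorem 4.1, (3.4) and (4.3)).

**(F3)** $\int_0^\infty t^2(t+2w)\Lambda_w(t)\,dt=2$ (Janson and Spencer 2007, Remark 4.4).

For $w>0$, define

$$M(w)=\int_0^\infty\frac{t^2}{t+2w}\,\Lambda_w(t)\,dt.$$

**Lemma 4.** *Let $a(v)=xe^{-v/H}$. If $H\to\infty$ and $(1-x)H^{1/3}\to w\in(0,\infty)$, then $H^{-2/3}S(x,a)\to M(w)$.*

*Proof.* Write $T=V_x+1+N$, where $N=A(T)$. Since $EV_x=O(H^{1/3})$, it suffices to treat $EN$.

The process $A$ consists of $n$ independent exponential points of mean $H$, where $n$ is Poisson with mean $xH$. Following Sellke's construction, call the points in $[0,V_x+1]$ the first generation. After a generation of size $k$, the next generation consists of the points in the following $k$ units of time. Then $N$ is the total size of all generations.

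Put $q=1-e^{-1/H}$. By lack of memory, after a generation of size $k$ each remaining point independently joins the next generation with probability $1-(1-q)^k$. This is the law of breadth-first search in $G(n,q)$, started from a set of marked vertices. Given $V_x$, each vertex is marked independently with probability $1-e^{-(V_x+1)/H}$. So we may take $N$ to be the total size of the components that contain a mark.

Let $t_i$ be the ordered component sizes divided by $H^{2/3}$. Then

$$Y:=H^{-2/3}E[N\mid G(n,q)]=\sum_i\psi_H(t_i),\qquad\psi_H(t)=t\big(1-Ee^{-t(V_x+1)/H^{1/3}}\big).$$

By its representation as a geometric sum, $(V_x+1)/H^{1/3}$ converges in distribution to an exponential variable of rate $2w$, and its mean is bounded. Hence $\psi_H(t)\to t^2/(t+2w)$ locally uniformly, and $0\le\psi_H(t)\le ct^2$ for a constant $c$.

We have $n=xH+O_P(H^{1/2})$ and $q=H^{-1}+O(H^{-2})$. Thus $n/H\to1$ and $n^{1/3}(nq-1)\to-w$ in probability. Conditioning on $n$ and applying (F1) shows that $(t_i)\to(\xi_i)$ in distribution in $\ell^2$. The bound $\psi_H(t)\le ct^2$ controls the small components, so $Y$ converges in distribution to $\sum_i\xi_i^2/(\xi_i+2w)$.

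By Jensen's inequality and (1), $EY^2\le H^{-4/3}EB_x^2=O(1)$. Therefore $EY$ converges to the mean of the limit, which is $M(w)$ by (F2). ∎

The two-period model would give $1/(2w^2)$ in place of $M(w)$. The ratio of the derivatives of these two functions is

$$J(w)=-w^3M'(w).$$

Its monotonicity will yield a single transition in the provider's problem.

**Lemma 5.** *The function $J$ is continuous and strictly increasing on $(0,\infty)$, with limits $0$ and $1$. Moreover, $M(w)=\int_w^\infty J(v)v^{-3}\,dv$.*

*Proof.* Put $r=w+t/2$ and $y=tr^2$, and let $\nu_w(dt)=t^2\Lambda_w(t)\,dt$. By (F2), $\nu_w(dt)=k(t)e^{-y/2}dt$, where $k$ does not depend on $w$, is integrable at $0$, and grows polynomially. We may therefore differentiate under the integral sign for $w>0$, using $\partial_wr=1$ and $\partial_wy=2y/r$.

Fact (F3) and its first two derivatives read

$$\int r\,d\nu_w=1,\qquad\int(1-y)\,d\nu_w=0,\qquad\int\frac{y(3-y)}r\,d\nu_w=0.\tag{6}$$

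Similarly,

$$M=\int\frac{d\nu_w}{2r},\qquad M'=-\int\frac{1+y}{2r^2}\,d\nu_w,\qquad M''=\int\frac{2+y+y^2}{2r^3}\,d\nu_w.$$

In particular, $J>0$. With $z=w/r\in(0,1)$, we obtain

$$\begin{aligned}2J'(w)&=\int\big[3(1+y)z^2-(2+y+y^2)z^3\big]\,d\nu_w\\&=\int3(1+y)z^2(1-z)\,d\nu_w+\int z^3(1-y)\,d\nu_w+\int z^3y(3-y)\,d\nu_w.\end{aligned}$$

The first integral in the second line is positive. As $t$ increases, $y$ increases from $0$ to $\infty$ and $z$ decreases. Let $z_1$ and $z_3$ be the values of $z$ at $y=1$ and $y=3$. By (6), the other two integrals equal

$$\int(z^3-z_1^3)(1-y)\,d\nu_w\qquad\text{and}\qquad\int(z^2-z_3^2)\,zy(3-y)\,d\nu_w.$$

Both integrands are nonnegative, so $J'>0$.

For the limits, note that $2w^2M(w)=\int z^2r\,d\nu_w\le1$. This quantity is also at most $w\,\nu_0(0,\infty)$, so it tends to $0$ as $w\to0$. On the other hand, $z^2\ge1-t/w$, and (6) gives

$$\int tr\,d\nu_w\le\frac1w\int y\,d\nu_w=\frac1w\int d\nu_w\le\frac1{w^2}.$$

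Hence $2w^2M(w)\ge1-w^{-3}$, and $2w^2M(w)\to1$ as $w\to\infty$.

Since $M(\infty)=0$, the integral formula holds. It can be written as $2w^2M(w)=\int_1^\infty2J(wu)u^{-3}du$. As $J$ is monotone, it has the same limits as $2w^2M(w)$. ∎

### 5.2 The Critical Horizon

For $h\in(0,\infty)$ and $u\ge1$, define

$$c_h(u)=\frac1{2u}-h^{2/3}M(uh^{1/3}),\qquad\Phi(h)=8\max_{u\ge1}c_h(u).$$

Set $\Phi(0)=4$ and $\Phi(\infty)=1$. The following is our main result.

**Theorem 4.** *The function $\Phi$ is continuous and strictly decreasing on $[0,\infty]$. There is a constant $h^*\in(0,\infty)$ such that the following holds for every fixed $F$ satisfying Assumptions 1 and 2. Let $\rho\to1$ and $H(1-\rho)^3\to h\in[0,\infty]$ along a sequence. Then:*

1. *$R_H^*/R^*\to\Phi(h)$.*
2. *If $0<h<h^*$, then eventually the only revenue-maximizing equilibrium is all-make-AR.*
3. *If $h^*<h<\infty$, then eventually every revenue-maximizing equilibrium is some-make-AR.*

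*In particular, as $\rho\to1$, $R_H^*/R^*\to1$ if and only if $H(1-\rho)^3\to\infty$.*

*Proof.* **Step 1: the limiting problem.** By Lemma 5,

$$c_h(u)=\frac1{2u}-\int_u^\infty\frac{J(vh^{1/3})}{v^3}\,dv,\qquad c_h'(u)=\frac{2J(uh^{1/3})-u}{2u^3}.$$

Since $J<1$, all maximizers lie in $[1,2)$. As $h$ runs from $0$ to $\infty$, $c_h(u)$ decreases strictly from $\frac1{2u}$ to $\frac1{2u}-\frac1{2u^2}$. The dependence on $h$ is continuous, uniformly in $u$. The maxima of the two limits are $1/2$ and $1/8$, which proves the claims about $\Phi$.

Let $\Delta(h)$ be the maximum over $u\in[1,2]$ of the average of $c_h'$ on $[1,u]$, where the average at $u=1$ means $c_h'(1)$. By Lemma 5, $\Delta$ is continuous and strictly increasing. It is negative when $J(2h^{1/3})<1/2$ and positive when $J(h^{1/3})>1/2$. Let $h^*$ be its unique zero. If $h<h^*$, then $c_h'(1)<0$ and $u=1$ is the only maximizer of $c_h$. If $h>h^*$, then $u=1$ is not a maximizer.

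**Step 2: convergence of delays.** Let $0<h<\infty$ and put $\varepsilon=1-\rho$. Parametrize thresholds by $u=1+\rho\tau/\varepsilon$, so that $1-x=\varepsilon u$. Suppose that $u\to u_0<\infty$ and that the intensities $a$ satisfy

$$0\le x-a(v)\le\|f\|_\infty\frac vH\quad(v\ge0),\qquad H\varepsilon^2\big(x-a(t/\varepsilon^2)\big)\to t\quad(t>0).\tag{7}$$

We claim that

$$\varepsilon^2S(x,a)\to h^{2/3}M(u_0h^{1/3}).\tag{8}$$

The intensity $a'(v)=xe^{-v/H}$ satisfies (7), and it satisfies (8) by Lemma 4. For any other $a$, parts 1 and 3 of Lemma 2 give

$$\varepsilon^2|S(x,a)-S(x,a')|\le\frac4\varepsilon\int_0^\infty\big|a(t/\varepsilon^2)-a'(t/\varepsilon^2)\big|\,e^{-t/4}\,dt.\tag{9}$$

By (7) and dominated convergence, the right side is $o(1/(H\varepsilon^3))=o(1)$. This proves (8). Note that (9) holds for any two intensities bounded by $x$.

**Step 3: convergence of revenue.** The scaled revenue is

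$$\hat R(u)=\varepsilon^2xC_H(\tau)=x\Big(\frac{1-\rho/2}u-\varepsilon^2S(x,a_\tau)\Big).$$

When $u$ is bounded, both $F^{-1}(\tau)$ and $t/(H\varepsilon^2)$ tend to $0$. So $a_\tau$ satisfies (7) by Assumption 2, and (8) shows that $\hat R\to c_h$ uniformly on bounded sets. Also, $\hat R(u)\le1/u$, while $\max c_h>1/8$.

It follows that $\max\hat R\to\max c_h$. The maximizers of $\hat R$ are bounded, and their limit points maximize $c_h$. Since $\varepsilon^2R^*\to1/8$, this proves part 1 for $0<h<\infty$. Together with Step 1, it also proves part 3. The cases $h=0$ and $h=\infty$ of part 1 follow from monotonicity in $H$ and the bounds $1<R_H^*/R^*<8-4\rho$ of Theorem 3.

**Step 4: exact optimality of all-make-AR.** Let $0<h<h^*$, and suppose that along a subsequence $\hat R$ has a maximizer $u>1$. By Step 3, $u\to1$. We obtain a contradiction by showing that

$$\frac{\hat R(u)-\hat R(1)}{u-1}\to c_h'(1)<0.\tag{10}$$

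Put $g(v)=1-F(v/H)$, so that $a_0=\rho g$, and let

$$m(\eta)=\varepsilon^2S\big(1-\varepsilon\eta,(1-\varepsilon\eta)g\big).$$

The intensities $xg$ satisfy (7), so $m(\eta)\to h^{2/3}M(\eta h^{1/3})$ for real $\eta\ge1$. By Lemma 3, $m$ is holomorphic and bounded by $20$ on the disc $|\eta-1|<1/100$. Vitali's theorem therefore gives

$$\frac{m(u)-m(1)}{u-1}\to hM'(h^{1/3}).$$

It remains to compare $a_\tau$ with $xg$. We have

$$a_\tau(v)-xg(v)=\rho\Big[\tau g(v)-\big(F(F^{-1}(\tau)+v/H)-F(v/H)\big)\Big].$$

By Assumption 2, $F^{-1}(\tau)\sim\tau$. Hence this difference is $O(\tau)$ uniformly in $v$, and it is $o(\tau)$ at $v=t/\varepsilon^2$ for each fixed $t$. By (9) and dominated convergence,

$$\varepsilon^2S(x,a_\tau)=m(u)+o(\tau/\varepsilon)=m(u)+o(u-1).$$

Finally, the factor $x$ in $\hat R$ tends to $1$ and changes by only $\varepsilon(u-1)$ between $1$ and $u$. So the quotient in (10) tends to $-\frac12-hM'(h^{1/3})=c_h'(1)$. This proves part 2.

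The last assertion follows from part 1 by passing to subsequences. ∎

A rough numerical quadrature suggests that $h^*\approx1.1$. This estimate is not rigorous and is not used in any proof.

### 5.3 Price of Conservatism

The revenue guaranteed by a fee is the smallest revenue among its equilibria. Let $R_g$ be the supremum of this quantity over all fees. The price of conservatism is $PoC=R_H^*/R_g$. Unlike the maximum revenue, $R_g$ hardly depends on the horizon in heavy traffic.

**Corollary 1.** *For $\rho>1/2$ and every $H$,*

$$\frac{2\rho-1}{2(1-\rho)}\le R_g\le\frac{\rho^2}{2(1-\rho)}.$$

*In the setting of Theorem 4, $(1-\rho)\,PoC\to\Phi(h)/4$.*

*Proof.* A fee $C\ge\underline C$ guarantees nothing, so $R_g\le\rho\underline C$. If $C<\underline C$, then every equilibrium has $\tau=0$ or $C_\infty(\tau)<C_H(\tau)=C<\underline C$. Since $C_\infty\ge\underline C$ on $[(1-\rho)^2/\rho^2,1]$, this forces $\tau<(1-\rho)^2/\rho^2$. Letting $C\uparrow\underline C$ gives the lower bound. Thus $R_g\sim1/(2(1-\rho))$, and Theorem 4 gives the limit. ∎

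## 6 Dynamic Games

### 6.1 Learning Model

We use the action-learning model of Simhon and Starobinski (2018). At each step, a fresh set of customers plays. Their number is Poisson with a fixed positive mean. They share a belief $\beta\in[0,1]$ about the threshold in use and best-respond to it, using stationary expected delays and choosing $AR'$ when indifferent. The next belief is the fraction of them who did not reserve. If no customer appears, the belief is unchanged.

**Lemma 6.** *From any initial belief, the following holds almost surely. If $C_H(0)<C<\underline C$, the belief visits both $0$ and $1$ infinitely often. For any other cost, it is absorbed after finitely many steps at a value in $\{0,1\}$ that is an equilibrium.*

*Proof.* Under the belief $1$, every customer expects to save $\underline C$ by reserving. This belief is absorbing if $C\ge\underline C$, and otherwise everybody reserves.

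Under the belief $0$, Lemma 1 shows that the saving is continuous and strictly increasing in $p$, starting from $C_H(0)$. This belief is absorbing if $C\le C_H(0)$, and otherwise each customer declines with positive probability.

So an endpoint is absorbing exactly when it is an equilibrium, and a non-absorbing endpoint leads to the other endpoint with a fixed positive probability. From any belief, a step with exactly one customer leads to an endpoint. Such steps occur infinitely often, and both claims follow. ∎

### 6.2 A Second Critical Horizon

**Theorem 5.** *For every $\rho$, there is a unique $\bar H(\rho)\in(0,\infty)$ with $C_{\bar H}(0)=\underline C$.*

1. *If $H\le\bar H(\rho)$, action-learning converges almost surely to an equilibrium for every fee. For fees in $[\underline C,C_H(0)]$, all-make-AR persists forever once reached, although none-make-AR is also an equilibrium.*
2. *If $H>\bar H(\rho)$, action-learning cycles for an open interval of fees. Every fee $C\ge\underline C$ almost surely ends in none-make-AR.*

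*Under Assumption 2, $\bar H(\rho)\sim(1-\rho)^{-4}$ as $\rho\to1$.*

*Proof.* By Theorem 1, $C_H(0)$ decreases continuously and strictly in $H$, from $C_0(0)>\underline C$ to $C_\infty(0)=0$. This gives $\bar H$. Parts 1 and 2 then follow from Lemma 6 and its proof.

For the asymptotics, put $\varepsilon=1-\rho$ and $H=c\varepsilon^{-4}$, with $c>0$ fixed. Couple $T=T(\rho,a_0)\le B=B_\rho$. Since $C_\infty(0)=0$, part 4 of Lemma 2 gives

$$C_H(0)=E(B-T)=\frac\rho\varepsilon\int_0^\infty F(v/H)\,P(T>v)\,dv.$$

By (5), $E(B-T)=O(\varepsilon^{-1})$, and by part 1 of Lemma 2, $EB^3=O(\varepsilon^{-6})$. The Cauchy–Schwarz inequality yields

$$E(B^2-T^2)\le2E[B(B-T)]\le2\big(E(B-T)\,EB^3\big)^{1/2}=o(\varepsilon^{-4}).$$

Hence $ET^2\sim\varepsilon^{-4}$ by (1).

Next, $HF(v/H)\le\|f\|_\infty v$ for all $v$, and $HF(v/H)\sim v$ at $v=t/\varepsilon^2$. Since $P(T>v)\le4e^{-\varepsilon^2v/4}$, dominated convergence gives

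$$\int_0^\infty|HF(v/H)-v|\,P(T>v)\,dv=o(\varepsilon^{-4}).$$

Therefore $C_H(0)\sim ET^2/(2H\varepsilon)\sim1/(2c\varepsilon)$, that is, $C_H(0)/\underline C\to1/c$. Taking $c$ on either side of $1$ and using monotonicity in $H$ shows that $\varepsilon^4\bar H(\rho)\to1$. ∎

## 7 Conclusion and Future Work

We studied the advance reservation game when booking and service overlap. For lead-time densities that are bounded, and continuous and positive at zero, two horizons govern the heavy-traffic behavior. The two-period revenue formula is accurate only when $H\gg(1-\rho)^{-3}$. On that scale, the correction is the universal function $\Phi$, and the revenue-maximizing equilibrium changes type exactly once. Cycling under action-learning requires a still longer horizon, asymptotic to $(1-\rho)^{-4}$.

We have not determined the exact number of equilibria in general, or the smallest valid $H_0$ in Theorem 2. Another question is how the exponents change when the lead-time density vanishes at zero or when service times are heavy-tailed.
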